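# A Simple Derivation of the Waiting-Time Moments for an $M/M/1$ Queue with Fixed Order of Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a stable $M/M/1$ queue in equilibrium in which the waiting stations are numbered, a customer who must wait takes the lowest vacant station, and the server always turns next to the lowest occupied one. Eschenfeldt, Gross and Pippenger found the variance of the waiting time, both exactly and in heavy traffic, and outlined a method giving exact formulas and complete asymptotic expansions for all the moments. We give a short, self-contained proof of these results. We cut the wait into independent stages, whose moments can be read off from a single first-order recurrence, so that the variance reduces to a few geometric sums and one Lambert series. The proof also shows that the expansions contain no logarithmic terms.

**Keywords:** Queueing theory, passage times, Lambert series.

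**Subject Classification:** 60K25, 90B22

## 1. Introduction

Our subject is the $M/M/1$ queue in equilibrium, with service rate $1$ and arrival rate $\lambda$, where $0<\lambda<1$. Asymptotic formulas will always refer to "heavy traffic", that is, to $\lambda\to1$. We write $W$ for the time a customer spends waiting before its service begins.

The order in which waiting customers are served has no effect on the mean
$$\operatorname{Ex}[W]=\frac{\lambda}{1-\lambda} \tag{1.1}$$
(see Little [L]), but it has a large effect on the variance. The variance is least for "first-come-first-served" (Kingman [K2]) and greatest for "last-come-first-served" (Tambouratzis [T]). In these two cases it is asymptotic to $1/(1-\lambda)^2$ and $2/(1-\lambda)^3$, respectively (see for example Riordan [R, pp. 102–109]).

Eschenfeldt, Gross and Pippenger [E1, E2] studied a discipline that they called "fixed-order-of-search". Customers wait at stations numbered $1,2,\ldots$. A customer who finds the server busy goes to the vacant station with the smallest number. At each departure the server takes its next customer, if anyone is waiting, from the occupied station with the smallest number. (A preemptive form of this rule has since been used to regulate queues with strategic customers; see Haviv and Oz [H2], and Scarsini and Shmaya [S], who call it "priority slots".) From now on $W$ refers to fixed order of search.

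The results involve the Lambert series
$$T_l(\lambda)=\sum_{i\ge1}\frac{i^l\,\lambda^i}{1-\lambda^i}$$
and the $q$-polygamma functions $\psi_q^{(l)}(x)=(\partial/\partial x)^{l+1}\log\Gamma_q(x)$, where $\Gamma_q(x)=(1-q)^{1-x}\prod_{n\ge0}(1-q^{n+1})/(1-q^{n+x})$. We shall prove the exact formula
$$\operatorname{Var}[W]=\frac{\lambda(6+\lambda+\lambda^2)}{(1-\lambda)^3}-\frac{4\,\psi^{(1)}_\lambda(1)}{(1-\lambda)\log^2\lambda} \tag{1.2}$$
and the asymptotic formula
$$\operatorname{Var}[W]\sim\frac{8-4\,\zeta(2)}{(1-\lambda)^3}, \tag{1.3}$$
where $\zeta$ is the Riemann zeta function. The variance thus has the same order of growth as for last-come-first-served. We shall also prove that, for every integer $m\ge1$,
$$\operatorname{Ex}[W^m]=R_{m,0}(\lambda)+\sum_{1\le l\le m-1}R_{m,l}(\lambda)\,T_l(\lambda), \tag{1.4}$$
where the $R_{m,l}$ are rational functions, which the proof shows how to compute. From (1.4) we shall obtain, for each fixed $m$, a complete asymptotic expansion of $\operatorname{Ex}[W^m]$ in integral powers of $1-\lambda$, with error $O\bigl((1-\lambda)^N\bigr)$ for any prescribed $N$. These results are due to Eschenfeldt, Gross and Pippenger [E2], apart from one refinement. Their treatment of the higher moments allows a term in $T_0(\lambda)$, and hence logarithms in the expansions, whereas (1.4) shows that this term is absent.

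The only earlier proof we know is that of [E2]. It counts the arrivals and departures that occur during the wait. Given the customer's station, this count is the absorption time of a random walk, and its generating function, a quotient involving powers of two quadratic irrationals, is quoted from Weesakul [W1]. This quotient is differentiated $m$ times, differenced, and summed against a distribution quoted from [E1]. The resulting factorial moments are then converted into moments of $W$, in general by Faà di Bruno's formula.

We shall keep three ideas from that proof: following the vacancies by a random walk, summing against tail probabilities, and isolating the Lambert series by a polynomial division. But we shall not need to solve the absorption problem, to differentiate its solution, or to convert from discrete to continuous time. We observe instead that one walk serves for all stations, so that $W$ is the sum of a random number of independent stages. The probability that the $i$-th stage is needed, multiplied by its mean length, is just $\lambda^i$, and this makes all but one of the sums for the variance elementary. The division of a birth-and-death passage time into such stages is classical (see Keilson [K1, Chapter 5]). Our stages are distributed as busy periods of queues with finite capacity, which were studied by Harris [H1] and Miller [M].

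In Section 2 we shall describe the stages and derive their recurrence. In Section 3 we shall deduce (1.2), (1.3), (1.4) and the complete expansions. No result of [E1], [E2] or [W1] will be assumed. Beyond basic facts about Markov chains and the $M/M/1$ queue, we use only the Euler–Maclaurin formula, and that only for the complete expansions.

## 2. The Stages

The status of the server and the set of occupied stations together form a Markov chain. The total number of customers behaves as in any $M/M/1$ queue, so this chain returns to the empty state in finite mean time, and in equilibrium the server is busy with probability $\lambda$. Since arrivals are Poisson, the state found by an arriving customer has the equilibrium distribution (see Wolff [W2]). Let $I$ be the number of the station this customer takes, with $I=0$ if it is served at once.

We first find the distribution of $I$. Fix $i\ge1$, and for $0\le k\le i-1$ let $\pi_k$ be the probability that the server is busy and exactly $k$ of the first $i-1$ stations are occupied. For $k\le i-2$, the number of these stations that are occupied rises from $k$ to $k+1$ with frequency $\lambda\pi_k$, and falls from $k+1$ to $k$ with frequency $\pi_{k+1}$. These rises and falls alternate, so $\pi_{k+1}=\lambda\pi_k$. Since the $\pi_k$ sum to $\lambda$, we obtain
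$$\Pr[I\ge i]=\pi_{i-1}=\frac{\lambda^i}{1+\lambda+\cdots+\lambda^{i-1}}=\frac{(1-\lambda)\,\lambda^i}{1-\lambda^i}, \tag{2.1}$$
a formula first given in [E1].

Now let $K$ be a continuous-time random walk on $\{0,1,2,\ldots\}$, independent of $I$, that starts at $0$, steps up at rate $1$, and steps down at rate $\lambda$, except that a downward step at $0$ has no effect. Suppose that our customer takes station $i$, and count the vacancies among the first $i$ stations. Initially there are none. While the customer waits, each departure creates one, and each arrival fills one if there is one to fill. The customer's service begins exactly when the count reaches $i$. Thus, given $I=i$, the wait is distributed as the time $Z_i$ at which $K$ first reaches $i$.

We call $Y_i=Z_i-Z_{i-1}$ the length of the $i$-th *stage*, and we set $Y_0=Z_0=0$. By the strong Markov property, $I,Y_1,Y_2,\ldots$ are independent, and we have the equality in distribution
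$$W=Y_1+\cdots+Y_I. \tag{2.2}$$
In each unit of time the walk has a fixed positive probability of making $i$ upward steps and no downward ones. Hence $Y_i$ has an exponentially decreasing tail, and $M_i(s)=\operatorname{Ex}[e^{sY_i}]$ is analytic near $s=0$.

The first step of the $i$-th stage comes after an exponential time with rate $1+\lambda$. With probability $1/(1+\lambda)$ it is upward, and the stage is over. Otherwise the walk must regain $i-1$ and then start the stage afresh, which takes independent times distributed as $Y_{i-1}$ and $Y_i$. (This is true even for $i=1$, since $Y_0=0$.) Therefore
$$(1+\lambda-s)\,M_i(s)=1+\lambda\,M_{i-1}(s)\,M_i(s). \tag{2.3}$$
Write
$$F_i=M_i(s)-1=\sum_{m\ge1}a_m(i)\,s^m,\qquad\text{so that}\qquad a_m(i)=\frac{\operatorname{Ex}[Y_i^m]}{m!}.$$
Dividing (2.3) by $M_i(s)$ gives $F_i/(1+F_i)=s+\lambda F_{i-1}$. As an identity of power series in $s$, this says that
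$$F_i-\lambda F_{i-1}=s+F_i^2-F_i^3+\cdots,\qquad F_0=0. \tag{2.4}$$

Equations (2.1), (2.2) and (2.4) are all that we shall need to know about the queue. (They also yield the full generating function found in [E2], though we shall not use it. For $s\le0$, (2.3) shows that $H_i=1/\bigl(M_1(s)\cdots M_i(s)\bigr)$ satisfies $H_i=(1+\lambda-s)H_{i-1}-\lambda H_{i-2}$, with $H_0=H_{-1}=1$. Thus $\operatorname{Ex}[e^{sW}]=\sum_{i\ge0}\Pr[I=i]/H_i$, where $H_i=\bigl((\alpha-\lambda)\alpha^i-(\beta-\lambda)\beta^i\bigr)/(\alpha-\beta)$ and $\alpha,\beta$ are the roots of $x^2-(1+\lambda-s)x+\lambda$.)

## 3. The Moments

Let $D_m(i)=\operatorname{Ex}[Z_i^m-Z_{i-1}^m]$. Since $Z_I^m$ is the sum of the non-negative terms $Z_i^m-Z_{i-1}^m$ over $1\le i\le I$, and $I$ is independent of the walk, (2.2) gives
$$\operatorname{Ex}[W^m]=\sum_{i\ge1}\Pr[I\ge i]\,D_m(i). \tag{3.1}$$

For the mean, we compare coefficients of $s$ in (2.4), obtaining $a_1(i)-\lambda a_1(i-1)=1$. Together with (2.1), this gives
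$$a_1(i)=\frac{1-\lambda^i}{1-\lambda}\qquad\text{and}\qquad\Pr[I\ge i]\;a_1(i)=\lambda^i. \tag{3.2}$$
Since $D_1=a_1$, we have $\operatorname{Ex}[W]=\sum_{i\ge1}\lambda^i$, which is (1.1).

For the variance, we compare coefficients of $s^2$, obtaining $a_2(i)-\lambda a_2(i-1)=a_1(i)^2$. Thus
$$(1-\lambda)^2\,a_2(i)=\sum_{1\le k\le i}\lambda^{i-k}(1-\lambda^k)^2=(1+\lambda^{i+1})\,a_1(i)-2i\lambda^i.$$
We also have
$$(1-\lambda)^2\operatorname{Ex}[Z_{i-1}]=(1-\lambda)\sum_{0\le k\le i-1}(1-\lambda^k)=(1-\lambda)\,i-1+\lambda^i.$$
Because $Y_i$ and $Z_{i-1}$ are independent, $\tfrac12D_2(i)=a_2(i)+a_1(i)\operatorname{Ex}[Z_{i-1}]$, and so
$$\tfrac12(1-\lambda)^2D_2(i)=\bigl((1+\lambda)\lambda^i+(1-\lambda)\,i\bigr)\,a_1(i)-2i\lambda^i.$$
We substitute this into (3.1), using (3.2) and the identity $\lambda^{2i}/(1-\lambda^i)=\lambda^i/(1-\lambda^i)-\lambda^i$:
$$\begin{aligned}
\tfrac12(1-\lambda)^2\operatorname{Ex}[W^2]
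&=\sum_{i\ge1}\left((1+\lambda)\lambda^{2i}+3(1-\lambda)\,i\lambda^i-2(1-\lambda)\frac{i\lambda^i}{1-\lambda^i}\right)\\
&=\frac{\lambda^2+3\lambda}{1-\lambda}-2(1-\lambda)\,T_1(\lambda).
\end{aligned}$$
Solving for $\operatorname{Ex}[W^2]$ and subtracting the square of (1.1), we arrive at
$$\operatorname{Var}[W]=\frac{\lambda(6+\lambda+\lambda^2)}{(1-\lambda)^3}-\frac{4\,T_1(\lambda)}{1-\lambda}. \tag{3.3}$$

To put this in the form (1.2), we expand the logarithm of each factor $1-\lambda^{n+x}$ in the product for $\Gamma_\lambda(x)$, and sum over $n$. This shows that, for $x>0$, $\log\Gamma_\lambda(x)$ differs from $\sum_{i\ge1}\lambda^{ix}/\bigl(i(1-\lambda^i)\bigr)$ by a linear function of $x$. Differentiating $l+1$ times at $x=1$ gives
$$\psi_\lambda^{(l)}(1)=T_l(\lambda)\,\log^{l+1}\lambda$$
for $l\ge1$, and the case $l=1$ turns (3.3) into (1.2).

To obtain (1.3), we write $T_1(\lambda)=\sum_{i,n\ge1}i\lambda^{in}$ and sum first over $i$, so that
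$$(1-\lambda)^2\,T_1(\lambda)=\sum_{n\ge1}\frac{\lambda^n}{(1+\lambda+\cdots+\lambda^{n-1})^2}.$$
The $n$-th term tends to $1/n^2$, and is at most $1/n^2$ by the inequality of the arithmetic and geometric means. The sum therefore tends to $\zeta(2)$, and (3.3) yields (1.3).

For the higher moments we need only keep track of the form of the calculation. Let $\mathcal C_d$ be the class of sequences that can be written as $P(i,\lambda^i)$, where $P(i,u)$ is a polynomial of degree at most $d$ in $i$ that satisfies $P(0,1)=0$. The coefficients of $P$ are to be rational functions of $\lambda$ without poles in $0<\lambda<1$. Each class is closed under linear combinations, and the product of members of $\mathcal C_d$ and $\mathcal C_e$ lies in $\mathcal C_{d+e}$. Moreover, for $c=1$ and for $c=\lambda$,
$$x(i)\in\mathcal C_d\qquad\text{implies}\qquad\sum_{1\le k\le i}c^{\,i-k}\,x(k)\in\mathcal C_{d+1}. \tag{3.4}$$
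To see this, consider one monomial $k^l\lambda^{nk}$ of $x(k)$, and put $z=\lambda^n/c$. There is a polynomial $A$ with $A(k)-A(k-1)/z=k^l$, of degree $l$ if $z\ne1$ and of degree $l+1$ if $z=1$, since the equations for its coefficients are triangular. The contribution of this monomial to the sum then telescopes to $A(i)\lambda^{ni}-A(0)c^i$, which lies in $\mathcal C_{d+1}$.

We claim that $a_m$ and $D_m$ lie in $\mathcal C_{m-1}$. For $m=1$ this follows from (3.2). For $m\ge2$ we use induction. By (2.4), $a_m(i)-\lambda a_m(i-1)$ is a linear combination of products $a_{m_1}(i)\cdots a_{m_r}(i)$ with $r\ge2$ and $m_1+\cdots+m_r=m$. These products lie in $\mathcal C_{m-2}$, so (3.4) with $c=\lambda$ puts $a_m$ in $\mathcal C_{m-1}$. Next, the binomial theorem and independence give
$$D_m(i)=m!\,a_m(i)+\sum_{1\le n\le m-1}\frac{m!}{n!}\,a_{m-n}(i)\operatorname{Ex}[Z_{i-1}^n].$$
Here $\operatorname{Ex}[Z_{i-1}^n]=\sum_{1\le k\le i}D_n(k)-D_n(i)$ lies in $\mathcal C_n$, by (3.4) with $c=1$. Thus every term lies in $\mathcal C_{m-1}$, and the claim is proved.

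We may therefore write $D_m(i)=P(i,\lambda^i)$ with $P$ as in the definition of $\mathcal C_{m-1}$. As in [E2], we divide by $1-u$ to obtain $P(i,u)=(1-u)\,Q(i,u)+P(i,1)$, with $Q$ a polynomial. Then (2.1) and (3.1) give
$$\operatorname{Ex}[W^m]=(1-\lambda)\sum_{i\ge1}Q(i,\lambda^i)\,\lambda^i+(1-\lambda)\sum_{i\ge1}\frac{P(i,1)\,\lambda^i}{1-\lambda^i}.$$
The first sum is a rational function of $\lambda$, because $\sum_{i\ge1}i^lz^i=(z\,d/dz)^l\bigl(z/(1-z)\bigr)$. In the second, $P(i,1)$ has degree at most $m-1$ and no constant term, so the sum is a linear combination of $T_1(\lambda),\ldots,T_{m-1}(\lambda)$. This proves (1.4).

It remains to derive the complete expansions. Here we follow Zagier [Z], as was done in [E1]. We use the Euler–Maclaurin formula in the following form (see [Z, p. 318]). Suppose that $f$ is infinitely differentiable on $[0,\infty)$, with Taylor series $\sum_{n\ge0}b_nx^n$ at $0$, and that $f$ and each of its derivatives decrease exponentially at infinity. Then, as $h\to0$ through positive values,
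$$\sum_{i\ge1}f(ih)\sim\frac1h\int_0^\infty f(x)\,dx+\sum_{n\ge0}\frac{(-1)^n\,b_n\,B_{n+1}}{n+1}\,h^n,$$
where the Bernoulli numbers are given by $x/(e^x-1)=\sum_{r\ge0}B_r\,x^r/r!$. For $l\ge1$, the function $f(x)=x^l/(e^x-1)$ satisfies these conditions, and its integral is $\sum_{n\ge1}\int_0^\infty x^le^{-nx}\,dx=l!\,\zeta(l+1)$. With $h=-\log\lambda$ we have $T_l(\lambda)=h^{-l}\sum_{i\ge1}f(ih)$, and therefore
$$T_l(\lambda)\sim\frac{l!\,\zeta(l+1)}{h^{l+1}}+\sum_{r\ge0}\frac{(-1)^{r+l-1}B_r\,B_{r+l}}{r!\,(r+l)}\,h^{r-1}. \tag{3.5}$$

The quotient $h/(1-\lambda)$ is analytic at $\lambda=1$, where it takes the value $1$. Thus each power of $h$, like each $R_{m,l}(\lambda)$, has a Laurent series in $1-\lambda$ with finitely many negative powers. Substituting (3.5) into (1.4) therefore gives a complete asymptotic expansion of $\operatorname{Ex}[W^m]$ in integral powers of $1-\lambda$. For example, when $l=1$ the right-hand side of (3.5) is $\zeta(2)/h^2-1/(2h)+1/24$, and (3.3) becomes
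$$\operatorname{Var}[W]=\frac{8-4\,\zeta(2)}{(1-\lambda)^3}-\frac{9-4\,\zeta(2)}{(1-\lambda)^2}+\frac{17-2\,\zeta(2)}{6\,(1-\lambda)}-\frac76+O(1-\lambda).$$
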